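# The Price of Pooling in Transfer Learning for Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to transfer knowledge in the functional linear model is to merge the transferable sources, fit the merged sample, and correct the fit on the target. We determine how much is lost by merging. We assume Gaussian noise, Gaussian predictors with a common covariance, and polynomial eigenvalue decay. Each source lies within its own given distance of the target in a reproducing kernel Hilbert space.

We consider all estimators that see the data only as $J$ samples, namely the target and $J-1$ pools whose source labels have been removed. For arbitrary sample sizes and distances, we find the minimax excess risk of this class up to a factor of order $J$. Up to the same factor, it is at most $\mathcal R_1^{1/J}\mathcal R_\infty^{1-1/J}$, where $\mathcal R_1$ and $\mathcal R_\infty$ are the target-only and unrestricted minimax risks.

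An explicit family of sources shows that the exponent $1-1/J$ cannot be improved. On this family, up to logarithms, the two-step estimator of Lin and Reimherr obtains at most the square root of the available gain, and their sparse aggregate at most its power $2/3$. This holds even if an oracle selects the sources.

## 1 Introduction

When a target sample is small, related source samples can improve prediction. Lin and Reimherr [2022] developed this idea for *functional linear regression* (FLR). They call a source $h$-transferable if its slope is within distance $h$ of the target slope in a *reproducing kernel Hilbert space* (RKHS). Their first algorithm, SKTL, pools the $h$-transferable sources and then debiases on the target. Their second, SATL, runs SKTL on nested sets of sources and combines two of the fits. They state matching upper and lower bounds for a single value of $h$.

Sources usually lie at many different distances, so one may ask whether choosing the best $h$ is enough. The RKHS geometry suggests that it is not. A contrast of RKHS norm $h$ can seriously distort the leading components of the regression function, but it barely affects the later ones. A large remote source is therefore useful at high frequencies, while a small nearby source is useful at low frequencies. Merging the two removes this distinction.

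This observation does not yet give a lower bound. A merged sample is a mixture of regressions, and a nonlinear estimator could try to separate its components. An estimator could also cancel the bias of one pool against another, or choose the pools after seeing the data. We prove a lower bound that covers these strategies, and we match it by repeating the debias step.

### 1.1 Contributions

All results assume Gaussian noise, a common Gaussian law for the predictors, and polynomial eigenvalue decay (Assumption 1).

1. For every list of sample sizes and distances, we define an explicit rate $\rho_J$ and show that the minimax risk with $J$ pools lies between $c\rho_J$ and $CJ\rho_J$ (Theorems 1 and 2). The lower bound allows arbitrary functions of the pooled observations. With $n_0$ target observations, it also allows an arbitrary selection among $\exp(n_0\rho_J)$ such estimators.

2. Up to a factor of order $J$, using $J$ pools always secures the power $1-1/J$ of the largest possible gain. For sources whose sizes and distances grow geometrically, over a specified range of sizes, this power is optimal. The minimax rate then needs a number of pools proportional to the number of sources (Theorem 3). SKTL and SATL are polynomially suboptimal on this example (Corollary 1).

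3. The same lower bound holds for overlapping pools with fixed real weights, if the fits use a fixed basis that is small relative to the sample sizes (Theorem 4).

Section 2 states the problem, Section 3 gives the algorithm, and Section 4 gives the results. The proofs are in the Appendix.

### 1.2 Related Literature

Cai and Yuan [2012] found the target-only rate for FLR in an RKHS. The two-step scheme was developed for sparse regression by Bastani [2021] and Li et al. [2022]. Besides Lin and Reimherr [2022], the closest work is that of Wang et al. [2023] on kernel ridge regression. Their aggregate attains the best two-step bound over all $h$, up to a parametric term. That benchmark corresponds to our $\rho_2$. Shabanzadeh et al. [2026] study the optimality of two-step ridge regression with one source under covariate shift.

In some other models one pool is enough. Hanneke and Kpotufe [2022] show for classification that a ranking of the sources suffices to find a nearly optimal pool. Chakraborty and Maity [2026, Theorem 2] show that averaging over one subset is minimax for a finite-dimensional parameter when the distances and the loss use the same Euclidean norm. In our problem the two norms differ.

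Successive corrections from large inaccurate samples to small accurate ones are familiar from multi-fidelity and multilevel approximation [Kennedy and O'Hagan, 2000; Haji-Ali et al., 2020] and from gradual fine-tuning [Xu et al., 2021]. Our algorithm follows that idea, and our main contribution is the lower bound. Its proof writes a $\chi^2$ divergence for shuffled data as a permanent, as in Han and Niles-Weed [2024], and applies an inequality of Carlen et al. [2006].

## 2 Preliminaries and Notation

### 2.1 Functional Linear Regression

We observe

$$Y_i^{(l)}=\int_{\mathcal T}X_i^{(l)}(t)\beta^{(l)}(t)\,dt+\epsilon_i^{(l)},\qquad i=1,\dots,n_l,\quad l=0,\dots,L.$$

Here $\mathcal T$ is a compact interval and $l=0$ is the target. The slopes belong to the RKHS $\mathcal H(K)$ of a continuous kernel $K$. We use the same symbol for a kernel and its integral operator.

**Assumption 1.** *The predictors are i.i.d. centered Gaussian elements of $L^2(\mathcal T)$ with covariance $C_X$. The errors are i.i.d. standard normal and independent of the predictors. The positive eigenvalues of $T=K^{1/2}C_XK^{1/2}$ satisfy $c_1j^{-2r}\le s_j\le c_2j^{-2r}$ for all $j\ge1$, where $r>1/2$ and $c_1,c_2>0$.*

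Since the covariance is common, both covariance conditions of Lin and Reimherr [2022] hold. The excess risk is $\mathcal E(\hat\beta)=\mathrm E_X\langle X,\hat\beta-\beta^{(0)}\rangle^2$, where $X$ is a new predictor.

### 2.2 Problem Setup and Pooling

A *profile* consists of the sample sizes $n_0,\dots,n_L\ge1$ and radii $h_1,\dots,h_L\ge0$. Its parameter space is

$$\Theta=\left\{(\beta^{(l)})_{l=0}^L:\ \|\beta^{(0)}\|_K\le1,\quad \|\beta^{(l)}-\beta^{(0)}\|_K\le h_l\ \text{ for } 1\le l\le L\right\}.$$

A *$J$-pooling* is a list of $J$ fixed disjoint sets $P_0,\dots,P_{J-1}$ of observation indices, where $P_0$ is the target sample. Pools may be empty, and a source may be split or left out. The pairs $(X,Y)$ in each pool are presented in uniformly random order.

A *$J$-pool estimator* is any measurable, possibly randomized, function of these $J$ shuffled samples. It may depend on $K$, $C_X$, the profile and the composition of the pools. Define

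$$\mathcal R_J=\inf_{\hat\beta}\ \sup_\Theta\ \mathrm E\,\mathcal E(\hat\beta),$$

where the infimum is over all $J$-poolings and their estimators. Thus $\mathcal R_1$ is the target-only minimax risk. With $L+1$ pools every source can be kept separate, so $\mathcal R_\infty:=\mathcal R_{L+1}$ is the unrestricted minimax risk. SKTL with a given source set is a 2-pool estimator.

### 2.3 Notation

The letters $c$ and $C$ denote positive constants that depend only on $r,c_1,c_2$ and may change between lines. Put

$$\gamma=\frac{2r}{2r+1},\qquad N(H)=n_0+\sum_{l\ge1:\ h_l<H}n_l,\qquad \Phi(H,m)=\min\left\{H^2,\ H^{\frac{2}{2r+1}}m^{-\gamma}\right\}.$$

The quantity $\Phi(H,m)$ will be the cost of correcting a contrast of norm $H$ with $m$ observations. A *chain* is a sequence $0=H_0\le H_1\le\dots\le H_J=1$. Our rate is

$$\rho_J=\inf_{\text{chains}}\ \max_{1\le i\le J}\ \Phi\big(H_i,N(H_{i-1})\big).\tag{1}$$

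It is positive and nonincreasing in $J$.

## 3 Transfer Methodology

The algorithm starts from the most remote pool and moves toward the target. Each step corrects the previous fit on a closer sample. The radii and $r$ are used, but $C_X$ is not.

**Algorithm 1** (Repeated debiasing)

**Input:** The datasets, the radii and a chain $H_0,\dots,H_J$.

**Pooling Step:** Put $i_0=0$. Given $i_t$, let $i_{t+1}$ be the smallest $i<J$ with $N(H_i)\ge2N(H_{i_t})$. If there is none, put $i_{t+1}=J$ and $k=t$, and end the recursion. Let $P_0$ be the target sample. For $1\le t\le k$, let $P_t$ merge the sources with $H_{i_{t-1}}\le h_l<H_{i_t}$. For $0\le t\le k$, put $m_t=|P_t|$ and $\bar h_t=H_{i_{t+1}}$.

**Debias Steps:** Put $\hat\beta_{k+1}=0$. For $t=k,k-1,\dots,0$, stop and return $\hat\beta_{t+1}$ if $\bar h_t^2m_t<1$. Otherwise put $\lambda_t=(\bar h_t^2m_t)^{-\gamma}$ and compute

$$\hat\beta_t=\underset{\beta\in\mathcal H(K)}{\operatorname{argmin}}\left\{\frac1{m_t}\sum_{o\in P_t}\big(Y_o-\langle X_o,\beta\rangle\big)^2+\lambda_t\|\beta-\hat\beta_{t+1}\|_K^2\right\}.$$

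**Return** $\hat\beta_0$.

## 4 Theoretical Results

### 4.1 Minimax Excess Risk with $J$ Pools

**Theorem 1** (Upper Bound). *Under Assumption 1, for every profile and chain, the output $\hat\beta$ of Algorithm 1 is a $J$-pool estimator and*

$$\sup_\Theta\mathrm E\,\mathcal E(\hat\beta)\le C\sum_{i=1}^J\Phi\big(H_i,N(H_{i-1})\big).$$

*In particular, $\mathcal R_J\le CJ\rho_J$.*

**Theorem 2** (Lower Bound). *Under Assumption 1, fix any profile and any $J\ge1$. Let $\tilde\beta_1,\dots,\tilde\beta_M$ be $J$-pool estimators, each with its own pooling. If $\log M\le n_0\rho_J$, then*

$$\sup_\Theta P\Big\{\min_{1\le\pi\le M}\mathcal E(\tilde\beta_\pi)\ge c\rho_J\Big\}\ge\frac12.$$

*In particular, $\mathcal R_J\ge c\rho_J$ for every profile.*

For fixed $J$, the minimax risk is therefore of order $\rho_J$, with no condition on the number, sizes or radii of the sources. The minimum over $\pi$ covers every rule for choosing among the $M$ estimators, including rules that use the labelled data or the true slopes.

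The first two rates are

$$\rho_1=n_0^{-\gamma},\qquad \rho_2=\inf_{0\le h\le1}\max\left\{N(h)^{-\gamma},\ \Phi(h,n_0)\right\}.$$

For $h^2\ge1/n_0$, the maximum has the order of the rate in Theorem 1 of Lin and Reimherr [2022] when the pooled slope has norm of order one. So no treatment of a single source pool improves on the best choice of $h$. An improvement requires more pools.

### 4.2 The Worst-Case Price of Pooling

The *geometric profile* is

$$n_l=2^ln_0,\qquad h_l=(n_l/n_L)^r\quad(1\le l\le L),\qquad\text{where } n_L\le n_0^{1/\gamma}.\tag{2}$$

The last condition says that the fully pooled rate $n_L^{-\gamma}$ is at least $1/n_0$.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) For every profile and every $J\ge1$,*

$$\mathcal R_J\le CJ\,\mathcal R_1^{1/J}\,\mathcal R_\infty^{1-1/J}.$$

*(ii) For the profile (2) and every $J\ge1$,*

$$c\,n_0^{-\gamma/J}n_L^{-\gamma(1-1/J)}\le\mathcal R_J\le CJ\,n_0^{-\gamma/J}n_L^{-\gamma(1-1/J)},$$

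*while $c\,n_L^{-\gamma}\le\mathcal R_\infty\le CL\,n_L^{-\gamma}$.*

*(iii) For the profile (2) and $J\le L/12$,*

$$\frac{\mathcal R_J}{\mathcal R_\infty}\ge c\,\frac JL\,2^{\gamma L/(2J)}.$$

By (iii), coming within a constant of the minimax risk requires $J$ to be of order at least $L=\log_2(n_L/n_0)$.

SATL uses the aggregation method of Gaïffas and Lecué [2011], which gives nonzero weight to at most two candidates. The source sets of these candidates are nested, so the output depends on only three pools.

**Corollary 1** (SKTL and SATL). *Suppose Assumption 1 holds, the profile is (2), and $L$ exceeds a constant. Allow each SKTL fit to choose its two penalties as any functions of its pooled sample and the target sample.*

*For every rule that selects the source set, SKTL has worst-case expected excess risk at least $c\,n_0^{-\gamma/2}n_L^{-\gamma/2}$. For every rule that ranks the sources, SATL has worst-case expected excess risk at least $c\,n_0^{-\gamma/3}n_L^{-2\gamma/3}$.*

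For example, take $r=2$ and the largest $L$ allowed in (2).

| Method | Order of the worst-case excess risk |
|---|---|
| Best target-only estimator | $n_0^{-4/5}$ |
| SKTL | at least $n_0^{-9/10}$ |
| SATL | at least $n_0^{-14/15}$ |
| Best $J$-pool estimator, $J$ fixed | $n_0^{-1+1/(5J)}$ |
| Algorithm 1 with $J=L$ | at most $n_0^{-1}\log n_0$ |

### 4.3 Weighted Pools

One could also reweight the sources and reuse them in several steps. Fix $\psi_1,\dots,\psi_p\in L^2(\mathcal T)$, with $p\ge1$, and real weights $w_{t,l}$. Consider the statistics

$$U_{t,j}=\sum_{l=1}^Lw_{t,l}\sum_{i=1}^{n_l}Y_i^{(l)}\langle X_i^{(l)},\psi_j\rangle,\qquad 1\le t\le J-1,\quad 1\le j\le p.\tag{3}$$

A weighted least squares fit in the span of the $\psi_j$, with any penalty, depends on the source responses only through such statistics.

**Theorem 4.** *Suppose Assumption 1 holds, $Jp\le n_0$, and $n_l\ge32\{p+\log(8L)\}$ for all $l\ge1$. Let $\tilde\beta$ be any function of the target sample, all labelled source predictors, and the statistics (3). Then $\sup_\Theta\mathrm E\,\mathcal E(\tilde\beta)\ge c\rho_J$.*

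## 5 Conclusion and Future Work

When relatedness is measured in the RKHS norm, the number of samples kept separate determines how much can be transferred. Under Assumption 1, the rate with $J$ pools is (1), up to a factor of order $J$. In the worst case, one source pool yields only the square root of the possible gain.

Several questions remain. We have not closed the factor $J$ between Theorems 1 and 2 when $J$ grows. Our bound for SATL uses only that it depends on three pools, so its true rate may be slower. Algorithm 1 needs the radii, and Theorem 4 needs fixed weights and a finite basis. It would also be useful to treat unequal covariances, where the predictors themselves can reveal the source labels.

## A Appendix: Proofs

Write $\beta=K^{1/2}f$ with $f\perp\ker K$, and put $Z=K^{1/2}X$. Then $\|\beta\|_K=\|f\|$, $\langle X,\beta\rangle=\langle Z,f\rangle$, and $Z$ has covariance $T$. We call $f$ the *coefficient* and write $f_l$ for the coefficient of model $l$.

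Put $\langle f,g\rangle_T=\langle f,Tg\rangle$, with seminorm $\|\cdot\|_T$. Let $\phi_j$ be orthonormal eigenfunctions for the $s_j$. The scores $\xi_j=s_j^{-1/2}\langle Z,\phi_j\rangle$ are independent standard normal variables. The three lemmas used below are proved in Section A.5.

### A.1 Proof of Theorem 1

The algorithm uses $k+1\le J$ disjoint pools and ignores the order within each. The pooling step ensures

$$m_t\ge\tfrac12N(H_{i_t})\ge\tfrac14N(H_{i_{t+1}-1}),\qquad m_t\ge2^{t-1}.$$

Hence the numbers $\Phi_t=\Phi(\bar h_t,m_t)$ satisfy

$$\sum_{t=0}^k\Phi_t\le4\sum_{i=1}^J\Phi\big(H_i,N(H_{i-1})\big),\qquad \sum_{t=0}^k\Phi_t\le\sum_{t=0}^km_t^{-\gamma}\le C.\tag{4}$$

Let $\bar f_t$ be the average coefficient of the observations in $P_t$, with $\bar f_{k+1}=0$. Put $e_t=\hat f_t-\bar f_t$ and $\Delta_t=\bar f_{t+1}-\bar f_t$. Then $e_{k+1}=0$ and $\|\Delta_t\|\le2\bar h_t$.

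**One step.** Fix a step $t$ that is carried out, and write $\lambda=\lambda_t$ and $m=m_t$. Condition on $\hat f_{t+1}$, which is independent of the data in $P_t$. Define

$$\hat T=\frac1m\sum_{o\in P_t}Z_o\otimes Z_o,\qquad W=\lambda(T+\lambda)^{-1},\qquad g=\bar f_t+W(e_{t+1}+\Delta_t).$$

Since $T(\bar f_t-g)=\lambda(g-\hat f_{t+1})$, the normal equations give

$$e_t=We_{t+1}+W\Delta_t+(\hat T+\lambda)^{-1}\zeta,$$

where

$$\zeta=\frac1m\sum_{o\in P_t}Z_o\big(Y_o-\langle Z_o,g\rangle\big)-T(\bar f_t-g)$$

has mean zero.

For $s>0$ and $w=\lambda/(s+\lambda)$, convexity of the square gives $s(we+x)^2\le swe^2+(s+\lambda)x^2$. Summing over the eigenbasis yields

$$\|We+x\|_T^2\le\|e\|_T^2+\|(T+\lambda)^{1/2}x\|^2.$$

Also $\|(T+\lambda)^{1/2}W\Delta_t\|^2\le\lambda\|\Delta_t\|^2\le4\Phi_t$. Therefore

$$\|e_t\|_T^2\le\|e_{t+1}\|_T^2+8\Phi_t+2\|G\|_{op}^2\|\tilde\zeta\|^2,\tag{5}$$

where $G=(T+\lambda)^{1/2}(\hat T+\lambda)^{-1}(T+\lambda)^{1/2}$ and $\tilde\zeta=(T+\lambda)^{-1/2}\zeta$.

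**The random term.** We use Gaussian hypercontractivity: a polynomial of degree at most two in Gaussian variables has $L^q$ norm at most $q-1$ times its $L^2$ norm, for $q\ge2$ [Janson, 1997, Chapter 5]. Minkowski's inequality extends this to Hilbert-valued polynomials.

Put $\tilde Z=(T+\lambda)^{-1/2}Z$ and $d=\lambda^{-1/(2r)}$. Then

$$\mathrm E\|\tilde Z\|^2=\sum_j\frac{s_j}{s_j+\lambda}\le Cd,\qquad \frac dm=\Phi_t,\qquad d\le m^{1/(2r+1)}.$$

Every coefficient in $P_t$ has norm at most 2. So each residual $Y_o-\langle Z_o,g\rangle$ is centered Gaussian with variance at most $C(1+\|e_{t+1}\|_T^2)$. Independence, Cauchy–Schwarz and hypercontractivity give

$$\big(\mathrm E\|\tilde\zeta\|^4\big)^{1/2}\le C\,\mathrm E\|\tilde\zeta\|^2\le C\Phi_t\big(1+\|e_{t+1}\|_T^2\big).$$

Next, $G=(I+\Gamma)^{-1}$ with $\Gamma=(T+\lambda)^{-1/2}(\hat T-T)(T+\lambda)^{-1/2}$, and

$$\mathrm E\|\Gamma\|_{HS}^2\le\frac{\mathrm E\|\tilde Z\|^4}{m}\le Cm^{-(2r-1)/(2r+1)}.$$

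Markov's inequality with a sufficiently high moment gives $P(\|\Gamma\|_{op}>1/2)\le Cm^{-4}$. Outside this event $\|G\|_{op}\le2$, and always $\|G\|_{op}\le1+s_1/\lambda\le Cm$. Thus $\mathrm E\|G\|_{op}^4\le C$.

**Summing the steps.** By (5) and Cauchy–Schwarz,

$$1+\mathrm E\|e_t\|_T^2\le(1+C\Phi_t)\big(1+\mathrm E\|e_{t+1}\|_T^2\big).$$

The second bound in (4) then gives $\mathrm E\|e_t\|_T^2\le C\sum_{t'\ge t}\Phi_{t'}$.

If all steps are carried out, the excess risk is $\|e_0\|_T^2$. Otherwise the algorithm stops at some $t<k$, because $\bar h_k=1$. The remaining bias is then $\|\bar f_{t+1}-f_0\|_T^2\le s_1\bar h_t^2=s_1\Phi_t$. In both cases the first bound in (4) completes the proof. □

### A.2 Proof of Theorem 2

We prove a more detailed statement, which is also needed for Theorem 3.

**Proposition 1.** *Let $\rho>0$ and $1\le D_1\le\dots\le D_m$. Put $H_0=0$ and $H_i=\sqrt\rho\,D_i^r$, and suppose $H_m\le1$. Consider $M$ estimators $\tilde\beta_\pi$ with $\log M\le2D_1$.*

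*(a) Suppose $m=1$ and $\rho N(H_1)\le36D_1$. Then, even if the estimators use all the labelled data,*

$$\sup_\Theta P\Big\{\min_\pi\mathcal E(\tilde\beta_\pi)\ge c\rho\Big\}\ge\frac12.$$

*(b) Suppose $D_{i+1}\ge36D_i$ for $i<m$, and $\rho N(H_{i-1})\le D_i$ for $1\le i\le m$. If the estimators are $J$-pool estimators with $J\le m$, then*

$$\sup_\Theta P\Big\{\min_\pi\mathcal E(\tilde\beta_\pi)\ge c(m-J+1)\rho\Big\}\ge\frac12.$$

*Proof.* Put $d_i=\lceil D_i\rceil$. Let $a>0$ be a sufficiently small constant, and define linear maps

$$b_i(\omega)=a\sqrt{\rho/d_i}\,\sum_{j=1}^{d_i}\omega_j\,s_{d_i+j}^{-1/2}\,\phi_{d_i+j},\qquad\omega\in\mathbb R^{d_i}.$$

We call $\{d_i+1,\dots,2d_i\}$ *band $i$*. The bands are disjoint. For $\omega\in[-1,1]^{d_i}$,

$$\|b_i(\omega)\|_T^2\le a^2\rho,\qquad \|b_i(\omega)\|^2\le Ca^2H_i^2\le H_i^2/8.\tag{6}$$

Any estimator $\tilde\beta$ defines vectors $\hat\omega_i$ with entries $a^{-1}\sqrt{d_i/\rho}\;\mathrm E_X[\langle X,\tilde\beta\rangle\xi_{d_i+j}]$. If the target coefficient is $\sum_ib_i(\omega_i)$, Bessel's inequality gives

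$$\mathcal E(\tilde\beta)\ge a^2\rho\sum_i\frac{\|\hat\omega_i-\omega_i\|^2}{d_i}.\tag{7}$$

**Part (a).** Draw $\omega$ uniformly from $[-1,1]^{d_1}$. Give the coefficient $b_1(\omega)$ to the target and to the sources with $h_l<H_1$. Give zero to the other sources. By (6), these parameters belong to $\Theta$.

Let $Q$ be the law of the data when all coefficients vanish. Applying Lemma 1 to each observation separately gives

$$\int\Big(\frac{dP_\omega}{dQ}\Big)^2dQ\le\exp\{4a^2\rho N(H_1)\}\le e^{d_1}.$$

By Lemma 3 and (7), each estimator has excess risk below $a^2\tau\rho$ with probability at most $e^{-4d_1}$, averaged over $\omega$. Since $Me^{-4d_1}\le e^{-2}$, a union bound proves (a).

**Part (b): the prior.** For $0\le i<m$, let $A_i$ consist of the observations from the target and from the sources with $h_l<H_i$. Let $A_m$ consist of all observations. Call $A_0$ *shell 0*, and call $A_s\setminus A_{s-1}$ *shell $s$*.

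Draw independent uniform vectors $\omega_{i,s}\in[-1,1]^{d_i}$ for $1\le i\le s\le m$. Give shell $s$ the coefficient

$$f^{[s]}=\sum_{i=1}^mb_i\big(\omega_{i,\max(i,s)}\big).$$

A source in shell $s\ge1$ has $h_l\ge H_{s-1}$ and differs from the target only in the bands $i<s$. By (6) and the geometric growth of the $H_i$,

$$\|f^{[s]}-f^{[0]}\|^2\le\frac12\sum_{i<s}H_i^2\le H_{s-1}^2.$$

Likewise $\|f^{[0]}\|\le1$, so the prior is supported on $\Theta$. It does not depend on the pooling. Since $\rho\le D_m^{-2r}\le36^{-(m-1)}$, we also have

$$\|f^{[s]}\|_T^2\le a^2m\rho\le a^2.\tag{8}$$

**Part (b): one pooling.** Fix one of the estimators, and let $V$ be the span of the indicator vectors of its pools. Apply Lemma 2 with $B_i=D_i/\rho$. It provides at least $m-J+1$ *hidden* indices. Fix one of them, $i$, with its vectors $u,u^-$ and shell values $u_{[s]}$.

Put $\omega=\omega_{i,i}$, and put $\omega'_s=\omega_{i,s}-u_{[s]}\omega$ for $s>i$. Let $\nu$ collect the $\omega'_s$ and all variables from the other bands. The coefficient of observation $o$ then has the form

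$$f_o=u_o\,b_i(\omega)+g_o(\nu).$$

This change of variables has Jacobian one, and $\omega'_s$ lies in $[-1-|u_{[s]}|,1+|u_{[s]}|]^{d_i}$. Compare with the law under which the $\omega'_s$ are uniform on these cubes and all the variables are independent. The true joint density is at most

$$\prod_{s>i}\big(1+|u_{[s]}|\big)^{d_i}\le e^{2d_i}$$

times the density of that law. This is the first hypothesis of Lemma 3.

For a nonempty pool $P_t$, let $k_t=|P_t|$. Let $\bar u_t$, $\bar f_t$ and $g_t$ be the averages of $u_o$, $f_o$ and $g_o(\nu)$ over the pool. Let $Q_\nu$ be the law under which the pools are independent and pool $t$ is an i.i.d. sample with coefficient $g_t$. This law depends only on $\nu$.

We have $\bar f_t-g_t=\bar u_tb_i(\omega)$ and $|\bar u_t|\le1$. By (8), $\|f_o-g_t\|_T\le3a$ for $o\in P_t$, so Lemma 1 applies to each pool. We bound the two terms in its exponent.

For the means, $u+u^-\perp V$ gives $\sum_tk_t\bar u_t^2=\|\Pi_Vu\|^2\le\|u^-\|^2$, where $\Pi_V$ is the orthogonal projection onto $V$. Hence

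$$\sum_tk_t\|\bar f_t-g_t\|_T^2\le144a^2D_i.$$

For the variances, put $k'_t=|P_t\cap A_{m-1}|$. The other observations in $P_t$ all have coefficient $f^{[m]}$. By (8),

$$v_t:=\frac1{k_t}\sum_{o\in P_t}\|f_o-\bar f_t\|_T^2\le\frac1{k_t}\sum_{o\in P_t}\|f_o-f^{[m]}\|_T^2\le4a^2m\rho\,\frac{k'_t}{k_t}.$$

Using $k_t'\le k_t$, $\rho|A_{m-1}|\le D_m$ and $\rho\le D_m^{-2r}$, we obtain

$$\sum_tk_tv_t^2\le16a^4m^2\rho^2|A_{m-1}|\le16a^4m^2D_m^{1-2r}\le Ca^4.$$

The last step uses $r>1/2$ and $D_m\ge36^{m-1}$. The size of shell $m$ does not appear, which is why no upper bound on the source sizes is needed.

Multiplying the bounds of Lemma 1 over the pools gives

$$\int\Big(\frac{dP_{\omega,\nu}}{dQ_\nu}\Big)^2dQ_\nu\le\exp\{576a^2D_i+Ca^4\}\le e^{d_i}.$$

By Lemma 3, $P(\|\hat\omega_i-\omega_{i,i}\|^2\le\tau d_i)\le e^{-4d_i}$ under the prior.

**Part (b): all poolings.** The $d_i$ are distinct positive integers. A union bound over the estimators and their hidden indices therefore has total probability at most

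$$M\sum_ie^{-4d_i}\le\sum_{d\ge1}e^{-2d}<\frac12.$$

Outside this event, (7) gives $\mathcal E(\tilde\beta_\pi)\ge a^2\tau(m-J+1)\rho$ for every $\pi$. The supremum over $\Theta$ is at least the prior average, which proves (b). □

*Proof of Theorem 2.* For a level $\rho>0$, define $H_0=0$ and

$$D_i=\max\{1,\rho N(H_{i-1})\},\qquad H_i=\sqrt\rho\,D_i^r,\qquad1\le i\le J.\tag{9}$$

Both sequences are nondecreasing, and $\Phi(H_i,N(H_{i-1}))=\rho$. If $H_J\ge1$, truncating the $H_i$ at 1 gives a chain whose costs in (1) are all at most $\rho$. Thus

$$H_J\ge1\quad\text{implies}\quad\rho_J\le\rho.\tag{10}$$

Take $\rho=\rho_J/2$. Then $H_J<1$ and $\log M\le2D_1$. If $D_{i+1}<36D_i$ for some $i<J$, then $\rho N(H_i)\le36D_i$, and Proposition 1(a) applies with the single value $D_i$. Otherwise Proposition 1(b) applies with $m=J$. □

### A.3 Proofs of Theorem 3 and Corollary 1

**Part (i).** Under the hypotheses of Proposition 1(a), we have $\mathcal R_\infty\ge c_0\rho$ for a constant $c_0$. Put $\rho_*=2\mathcal R_\infty/c_0$ and $N_*=\rho_*^{-1/\gamma}$. We claim that

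$$\rho_J\le n_0^{-\gamma/J}\rho_*^{1-1/J}.\tag{11}$$

If $N_*\le n_0$, this follows from $\rho_J\le\rho_1=n_0^{-\gamma}$. Suppose $N_*>n_0$. At level $\rho_*$ the hypotheses of Proposition 1(a) must fail. Taking $D_1=(H^2/\rho_*)^{1/(2r)}$ shows that

$$N(H)\ge N_*H^{1/r}\qquad\text{for }\sqrt{\rho_*}\le H\le1.$$

Put $q=(N_*/n_0)^{1/J}$, and run (9) at level $\rho=(q/N_*)^\gamma\ge\rho_*$. This level is the right side of (11). If $H_J<1$, then for $1\le i<J$,

$$D_{i+1}\ge\rho N_*H_i^{1/r}=qD_i.$$

Hence $D_J\ge q^{J-1}\rho n_0=\rho^{-1/(2r)}$, which contradicts $H_J<1$. So (10) gives (11). Part (i) follows from Theorem 1 and the bound $\mathcal R_1\ge cn_0^{-\gamma}$ of Theorem 2.

**Part (ii).** For the profile (2), summing a geometric series gives

$$\tfrac12n_LH^{1/r}\le N(H)\le2n_LH^{1/r}\qquad\text{for }(n_0/n_L)^r\le H\le1.$$

Put $q=(n_L/n_0)^{1/J}$, and take the chain with $H_i=q^{r(i-J)}$ for $i\ge1$. For $1\le i\le J$,

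$$\frac{n_LH_i^{1/r}}{2q}\le N(H_{i-1})\le\frac{2n_LH_i^{1/r}}q,\qquad H_i^2\ge\Big(\frac{n_0q}{n_L}\Big)^{2r}\ge\Big(\frac q{n_L}\Big)^\gamma.\tag{12}$$

The last inequality uses $n_L\le n_0^{1/\gamma}$. Every cost $\Phi(H_i,N(H_{i-1}))$ therefore lies between $(q/(2n_L))^\gamma$ and $(2q/n_L)^\gamma$.

Given any other chain $H'$, let $i\ge1$ be the first index with $H'_i\ge H_i$. Then $H'_{i-1}\le H_{i-1}$, so the $i$-th cost of $H'$ is at least that of $H$. Consequently

$$\Big(\frac q{2n_L}\Big)^\gamma\le\rho_J\le\Big(\frac{2q}{n_L}\Big)^\gamma.\tag{13}$$

Theorems 1 and 2 give the bounds on $\mathcal R_J$. Taking $J=L+1$ gives those on $\mathcal R_\infty$.

**Part (iii).** Use the chain from part (ii) with $m=2J$ steps, so that $q=2^{L/(2J)}\ge64$. Put $\rho=(q/(2n_L))^\gamma$ and $D_i=(H_i^2/\rho)^{1/(2r)}$. Then $D_{i+1}=qD_i$, and (12) gives $D_1\ge1$ and $\rho N(H_{i-1})\le D_i$. Proposition 1(b) yields

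$$\mathcal R_J\ge cJ\,2^{\gamma L/(2J)}n_L^{-\gamma}.$$

Dividing by the upper bound for $\mathcal R_\infty$ proves (iii). □

*Proof of Corollary 1.* The output of SKTL is one of $2^L$ two-pool estimators, indexed by the source set.

For each pair $S\subseteq S'\subseteq\{1,\dots,L\}$, form the two SKTL fits. Combine them with the weights that minimize the error on the target validation sample, as SATL does. This estimator uses only the target and the pools $S$ and $S'\setminus S$. The candidate sets of SATL are nested, so its output is one of these $3^L$ three-pool estimators.

By (13) and $n_L^\gamma\le n_0$, we have $n_0\rho_J\ge2^{\gamma(L/J-1)}$. For $J=2,3$, this exceeds $L\log J$ once $L$ is large enough. Theorem 2 and (13) give both claims. □

### A.4 Proof of Theorem 4

Run (9) with $\rho=\rho_J/2$. If some $D_{i+1}<36D_i$, Proposition 1(a) gives the result. Otherwise use the sets $A_i$, the maps $b_i$ and the numbers $B_i=D_i/\rho$ from the proof of Proposition 1(b), with $m=J$.

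Regard each $w_t$ as a vector indexed by the observations, equal to zero on the target. After an equivalent linear recombination of the statistics, these vectors are orthonormal. They remain constant within each source. Apply Lemma 2 to the span $V$ of $\mathbf 1_{A_0}$ and the $w_t$. This gives a hidden index $i$ and vectors $u,u^-$. The vector $u^\perp=u+u^-$ is constant on $A_0$ and orthogonal to $\mathbf 1_{A_0}$, so it vanishes on $A_0$.

For $\omega\in\{-1,1\}^{d_i}$, give observation $o$ the coefficient $u_ob_i(\omega)$. These parameters belong to $\Theta$ by (6), since $u=1$ on $A_i$ and $|u_o|\le1$ everywhere.

Fix a coordinate $j$ of $\omega$. Choose orthonormal Gaussian variables $\eta_1,\dots,\eta_{p'}$, with $\eta_1=\xi_{d_i+j}$ and $p'\le p+1$, whose span contains $\langle X,\psi_1\rangle,\dots,\langle X,\psi_p\rangle$. Use the same symbols for their vectors of values on the observations, and let $\circ$ denote the entrywise product.

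Given the predictors, the data are a function of the projection $\Pi Y$ of the response vector onto

$$\mathbb R^{A_0}\oplus\operatorname{span}\{w_t\circ\eta_k\}_{t,k}.$$

Flipping $\omega_j$ shifts the mean of $Y$ by $\pm2a\sqrt{\rho/d_i}\;u\circ\eta_1$. The conditional Kullback–Leibler divergence is therefore at most

$$\frac{2a^2\rho}{d_i}\|\Pi(u\circ\eta_1)\|^2\le\frac{4a^2\rho}{d_i}\Big\{\|u^-\circ\eta_1\|^2+\|\Pi(u^\perp\circ\eta_1)\|^2\Big\}.\tag{14}$$

The first term in braces has mean at most $144B_i$.

Let $\Omega$ be the event that, in every source, the empirical second moment matrix of $(\eta_k)_{k\le p'}$ is at least $I/4$. An $n\times p'$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt{p'}-x$ with probability at least $1-e^{-x^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Since $p'\le n_l/16$, taking $x=\sqrt{n_l}/4$ gives $P(\Omega^c)\le1/8$.

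On $\Omega$, the Gram matrix of the vectors $w_t\circ\eta_k$ is at least $I/4$, because the $w_t$ are orthonormal and constant within sources. Hence

$$\|\Pi(u^\perp\circ\eta_1)\|^2\le4\sum_{t,k}\langle w_t\circ\eta_k,\,u^\perp\circ\eta_1\rangle^2.$$

Each inner product has mean zero, since $u^\perp\perp w_t$. Its variance is at most $2\|u^\perp\|_\infty^2\le2\cdot9^{i+1}$. The mean of the right side is thus at most $16n_09^{i+1}$. This is at most $CB_i$, because $B_i\ge36^{i-1}n_0$.

The expectation of (14) restricted to $\Omega$ is therefore at most $Ca^2$. By Pinsker's inequality, flipping one coordinate changes the law of the data by at most $1/8+Ca\le1/2$ in total variation. Assouad's lemma [Tsybakov, 2009, Theorem 2.12] then shows that any estimate of $\omega$ has worst-case expected Hamming error at least $d_i/4$. Applying this to the signs of $\hat\omega_i$ and using (7) completes the proof. □

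### A.5 Lemmas

The first lemma compares a shuffled pool with a homogeneous sample. Heterogeneity enters only through the square of its variance.

**Lemma 1.** *Let $P$ be the law of $k$ independent observations with coefficients $f_1,\dots,f_k$, presented in uniformly random order. Let $Q$ be the law of $k$ independent observations with coefficient $g$. Put $\bar f=k^{-1}\sum_jf_j$ and $v=k^{-1}\sum_j\|f_j-\bar f\|_T^2$. If $\max_j\|f_j-g\|_T^2\le1/8$, then*

$$\int\Big(\frac{dP}{dQ}\Big)^2dQ\le\exp\left\{4k\|\bar f-g\|_T^2+20kv^2\right\}.$$

*Proof.* Put $x_j=f_j-g$ and $\bar x=\bar f-g$. Consider one observation, and let $x,y$ be any two of the $x_j$. Under $Q$, the likelihood ratios of $g+x$ and $g+y$ have inner product

$$\kappa(x,y)=\mathrm E\,e^{\langle Z,x\rangle\langle Z,y\rangle}=\big\{(1-\theta)^2-\alpha^2\big\}^{-1/2},$$

where $\theta=\langle x,y\rangle_T$ and $\alpha=\|x\|_T\|y\|_T$. The formula holds because the Gaussian quadratic form in the exponent has eigenvalues $(\theta\pm\alpha)/2$.

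Since $|\theta|\le\alpha\le1/8$, the number $z=2\theta-\theta^2+\alpha^2$ satisfies $|z|\le3\alpha\le1/2$. Therefore

$$\kappa(x,y)^2=\frac1{1-z}\le1+z+2z^2\le1+2\theta+20\alpha^2.\tag{15}$$

The integral in the lemma equals $\operatorname{perm}\big(\kappa(x_j,x_{j'})\big)/k!$. Carlen et al. [2006] proved that the permanent of a $k\times k$ matrix is at most $k!\,k^{-k/2}$ times the product of the Euclidean norms of its rows. Put $\mu=k^{-1}\sum_j\|x_j\|_T^2=v+\|\bar x\|_T^2$. By (15), the integral is at most

$$\prod_{j=1}^k\Big(1+2\langle x_j,\bar x\rangle_T+20\mu\|x_j\|_T^2\Big)^{1/2}\le\exp\left\{k\|\bar x\|_T^2+10k\mu^2\right\}.$$

Finally, $\mu^2\le2v^2+\|\bar x\|_T^2/4$. □

The next lemma says that $J$ linear summaries, one of which is the target, can serve at most $J-1$ of the bands.

**Lemma 2.** *Let $\emptyset\ne A_0\subseteq\dots\subseteq A_m$ be finite sets. Suppose $|A_{i-1}|\le B_i$ for $1\le i\le m$, and $B_{i+1}\ge36B_i$ for $i<m$. Let $V\subseteq\mathbb R^{A_m}$ be a subspace of dimension at most $J$ that contains $\mathbf 1_{A_0}$.*

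*Call $i\in\{1,\dots,m\}$ hidden if there are vectors $u,u^-$ in the span of the $\mathbf 1_{A_s}$ with the following properties:*

1. *$u=1$ on $A_i$, and for $s>i$ it equals a constant $u_{[s]}$ on $A_s\setminus A_{s-1}$, with $|u_{[s]}|\le3^{i+1-s}$;*
2. *$\|u^-\|^2\le144B_i$;*
3. *$u+u^-\perp V$ and $\|u+u^-\|_\infty\le3^{i+1}$.*

*Then at most $J-1$ indices are not hidden.*

*Proof.* It suffices to find a hidden index in every set $I\subseteq\{1,\dots,m\}$ of size $J$. By counting dimensions, there is a nonzero sequence $(z_s)$ supported on $\{0\}\cup I$ with $\sum_sz_s\mathbf 1_{A_s}\perp V$.

Choose $i$ to maximize $3^i|z_i|$, and rescale so that $z_i=1$. Then $|z_s|\le3^{i-s}$ for every $s$, and $\sigma=\sum_{s\ge i}z_s\ge1/2$. Define

$$u=\frac1\sigma\sum_{s\ge i}z_s\mathbf 1_{A_s},\qquad u^-=\frac1\sigma\sum_{s<i}z_s\mathbf 1_{A_s}.$$

Properties 1 and 3 follow by summing geometric series. If $i=0$, then $u\perp V$ and $u=1$ on $A_0$, which contradicts $\mathbf 1_{A_0}\in V$. Hence $i\in I$. Finally,

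$$\|u^-\|\le2\sum_{s<i}3^{i-s}\sqrt{B_{s+1}}\le2\sqrt{B_i}\sum_{s<i}3^{i-s}6^{-(i-s-1)}\le12\sqrt{B_i}.\qquad\square$$

**Lemma 3.** *There is a universal $\tau>0$ with the following property. Suppose the joint law of $(\omega,\nu)$ is at most $e^{2d}$ times a product probability law under which $\omega$ is uniform on $[-1,1]^d$. Suppose the data have conditional law $P_{\omega,\nu}$, and that some family of probability laws $Q_\nu$ satisfies $\int(dP_{\omega,\nu}/dQ_\nu)^2dQ_\nu\le e^d$ almost surely. Then every estimator satisfies*

$$P\big(\|\hat\omega-\omega\|^2\le\tau d\big)\le e^{-4d}.$$

*Proof.* Let $E_\omega$ be the event $\|\hat\omega-\omega\|^2\le\tau d$. Cauchy–Schwarz and Jensen's inequality give

$$\mathrm E\,P_{\omega,\nu}(E_\omega)\le\big\{e^d\,\mathrm E\,Q_\nu(E_\omega)\big\}^{1/2}.$$

Replacing the law of $(\omega,\nu)$ by the product law costs a factor of at most $e^{2d}$ inside the braces. Under the product law, data drawn from $Q_\nu$ are independent of $\omega$. A Euclidean ball of radius $\sqrt{\tau d}$ has volume at most $(2\pi e\tau)^{d/2}$. So $E_\omega$ then has probability at most $(\pi e\tau/2)^{d/2}$, which is at most $e^{-11d}$ for small $\tau$. The resulting bound is $(e^{d+2d-11d})^{1/2}=e^{-4d}$. □
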